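# On Exact Gibbs Sampling of Estimable Functions with a Non-Gaussian First Stage

Claude

*Autonomous unpublished manuscript*

## Abstract

Under flat priors, a Gibbs sampler for an overparametrized normal linear model can return exact posterior draws of every estimable function after one sweep. We ask which other first stages share this property. Our setting is a complete, equally replicated factorial model with flat priors, each term being updated as a block. The first stage is any one-parameter family whose log density has a continuous, negative second derivative in the linear predictor on the whole real line.

We prove that some finite sequence of updates is exact for all data sets and all replication numbers in precisely three cases: the model is saturated; the first stage is normal with identity link; or the first stage is Poisson with log link and the model is decomposable.

For Poisson data we also obtain a dichotomy at each data set with a proper posterior. In a decomposable model, one suitably ordered sweep is exact. In any other model, the worst-case total variation error equals one after any number of updates. Finally, for Poisson Markov chain models we determine every update sequence that is exact for all data. As the number of factors grows, almost no cyclic order ever has this property.

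**Key words:** Decomposable model; estimable function; exact sampling; iterative proportional fitting; uniform ergodicity.

## 1 Introduction

Models with effects at several levels are usually overparametrized. With flat priors the joint posterior is improper, but the linear predictor $\eta$ can still have a proper embedded posterior (Gelfand and Sahu, 1999). Extending a result of that paper, Gelfand, Carlin and Trevisani (2000, Theorem 2) give a condition on a normal linear model under which each Gibbs sweep draws $\eta$ exactly from this posterior. For other first stages, their Subsection 3.3 uses a normal approximation to suggest that the conclusion should roughly persist.

When does it persist exactly? If one block of effects spans the whole linear predictor, updating that block is already an exact draw, whatever the likelihood. The question has content when effects are crossed, so that exactness must come from several updates acting together. We answer it for equally replicated factorial models with flat priors and a smooth, strictly log concave first stage.

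There are three findings. The first concerns the first stage. If an unsaturated model has a sequence of updates that is exact for all data sets and replication numbers, then the first stage is normal with identity link or Poisson with log link. No exponential family form is assumed.

The second concerns the design. For any one Poisson data set with a proper posterior, an exact sequence exists if and only if the model is decomposable. The same condition is necessary and sufficient for uniform ergodicity.

The third concerns the order of updating, which is immaterial in the balanced normal case. For Poisson Markov chain models we give a necessary and sufficient combinatorial condition for exactness at all data sets.

The closest earlier work falls into two groups. Papaspiliopoulos, Roberts and Zanella (2020) and Zanella and Roberts (2021) decompose Gibbs samplers for balanced Gaussian models. The latter paper also treats a Poisson main effects model with gamma priors. Passing from a Gibbs sampler to its Gaussian limit, as we do in Lemma 1, is an idea found in Sahu and Roberts (1999) and Ascolani and Zanella (2024).

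The second group concerns contingency tables, where our Poisson sampler is known as Bayesian iterative proportional fitting (Gelman et al., 1995; Piccioni, 2000). Classical proportional fitting terminates in one suitably ordered cycle for decomposable models (Haberman, 1974). Coons, Langer and Ruddy (2024) extend this sufficient condition. Geiger, Meek and Sturmfels (2006) show that, among graphical models, only the decomposable ones have a rational maximum likelihood estimator.

The exactness of a well ordered Poisson sweep follows readily from the hyper Dirichlet structure of Dawid and Lauritzen (1993); see also Massam, Liu and Dobra (2009). We include a proof but claim no novelty for that direction. Our contributions are the characterization of the first stage, the dichotomy at fixed data and the classification of updating orders.

Section 2 works through the $2\times2$ table. Section 3 establishes the classification of first stages and designs, and Section 4 takes up the order of updating.

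## 2 An Elementary Example

Take $n$ observations in each cell of a $2\times 2$ table, with $\eta_{ij}=\theta_i+\phi_j$. Use flat priors, and suppose that the posterior of $\eta$ is proper. Put
$$t=e^{\eta_{11}},\qquad a=e^{\theta_2-\theta_1},\qquad b=e^{\phi_2-\phi_1}.$$
Updating $\theta$ draws $(t,a)$ given $b$, and updating $\phi$ draws $(t,b)$ given $a$. So one sweep is exact if $a$ and $b$ are a posteriori independent.

Conversely, the two updates act on centered, square integrable functions of $\eta$ as orthogonal projections $P$ and $P'$. If some sequence of updates is exact, then $(PP'P)^k=0$ for some $k$. Since $PP'P$ is self-adjoint, it vanishes. Hence $P'P=0$, which says that $a$ and $b$ are independent.

For balanced normal data, independence is familiar. For Poisson or binary logistic data with grand total $y$, the posterior density of $(a,b)$ is a power of $a$, times a power of $b$, times a function $F(a,b)$. In the Poisson case,
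$$F(a,b)=\int_0^\infty t^{y-1}e^{-nt(1+a)(1+b)}\,dt\ \propto\ (1+a)^{-y}(1+b)^{-y},$$
so one sweep is exact.

In the binary case $0<y<4n$, and
$$F(a,b)=\int_0^\infty \frac{t^{y-1}\,dt}{\{(1+t)(1+at)(1+bt)(1+abt)\}^{n}} .$$
For generic arguments, partial fractions give
$$F(a,b)=Q_0+Q_1\log a+Q_2\log b,\qquad F(a,1)=F(1,a)=r_0(a)+r_1(a)\log a,$$
where the $Q_i$ and $r_i$ are rational functions. Up to sign, $r_1(a)$ is the residue of $t^{y-1}(1+t)^{-2n}(1+at)^{-2n}$ at $t=-1$. This has a pole of order $4n-1$ at $a=1$, so $r_1\not\equiv0$.

Independence would require $F(a,b)F(1,1)=F(a,1)F(1,b)$. Comparing coefficients of $\log a$ would then make $\log b$ a rational function. Thus, for binary data, no sequence of updates is exact at any data set.

## 3 Technical Results

Let $D$ be a finite set of factors, each with finitely many levels and at least two. Let $I$ be the set of all cells $c=(c_d)_{d\in D}$. A *model* $\mathcal A$ is a collection of subsets of $D$, called *terms*, that contains every singleton and is closed under taking subsets. Its maximal terms are its *generators*. It is *saturated* if $D$ is a term.

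The observations are independent, with
$$Y_{cj}\sim f(\cdot\mid\eta_c),\quad j=1,\dots,n,\qquad \eta_c=\sum_{A\in\mathcal A}\beta_A(c_A), \tag{1}$$
and every $\beta_A$ has a flat prior. Write $\ell(y,x)=\log f(y\mid x)$, with primes denoting derivatives in $x$. We assume throughout that, for every $y$ in the sample space,
$$\ell(y,\cdot)\in C^2(\mathbb R),\qquad \ell''(y,x)<0\ \text{ for all }x. \tag{2}$$
This covers the normal and Poisson cases, binary data with logit, probit or complementary log-log link, and gamma or negative binomial data with log link and known shape. We identify first stages that differ by reduction to a sufficient statistic or by an affine change of $x$. Neither operation affects exactness.

Let $V_A$ be the space of functions of $c_A$, and let $V=\sum_{A\in\mathcal A}V_A$. The embedded posterior $\pi$ has density on $V$ proportional to the likelihood $L(\eta)$. We consider only data for which $\pi$ is proper. Log concavity then gives $L$ exponential tails, so all full conditionals are proper. Updating $\beta_A$ replaces $\eta$ by a draw from the density proportional to $L$ on $\eta+V_A$.

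A *scan* is a finite sequence of terms $(A_1,\dots,A_k)$, updated in that order. Terms may be repeated or omitted, so designs mixing nested and crossed factors are included. The *error* of a scan is the supremum, over starting values, of the total variation distance between $\pi$ and the law of the final $\eta$.

The scan is *exact* for a data set if its error is zero. It is *always exact* if this holds for every $n$ and every data set with a proper posterior.

A sequence of terms $C_1,\dots,C_m$ has the *running intersection property* if, for each $j\ge2$, the set
$$S_j=C_j\cap(C_1\cup\dots\cup C_{j-1})$$
lies within a single earlier $C_i$. A model is *decomposable* if its generators can be so ordered.

### 3.1 A characterization result for the first stage

For positive cell weights $w$, let $E_w$ denote expectation under the distribution on $I$ proportional to $w$. Set
$$R^w_Av=v-E_w(v\mid c_A).$$
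Also let $M(x)\subset\mathbb R^2$ be the convex hull of the points $(\ell'(y,x),-\ell''(y,x))$ as $y$ varies.

**Lemma 1.** *Let $\eta^*\in V$, and choose $(s_c,w_c)\in M(\eta^*_c)$ for each cell, in such a way that $\sum_c s_cv_c=0$ for all $v\in V$. If the scan $(A_1,\dots,A_k)$ is always exact, then*
$$R^w_{A_k}\cdots R^w_{A_1}v=0\qquad\text{for all }v\in V. \tag{3}$$

*Proof.* Each $(s_c,w_c)$ is the mean of $(\ell',-\ell'')$ at $\eta_c^*$ under a distribution on finitely many values of $y$. Choose $n$ observations in cell $c$ from these values, with relative frequencies within $1/n$ of that distribution. For $u\in V$, Taylor's theorem gives
$$h_n(u):=\log \frac{L(\eta^*+u/\sqrt n)}{L(\eta^*)}=\sqrt n\sum_cs_cu_c-\tfrac12\sum_cw_cu_c^2+o(1),$$
uniformly on bounded sets. The first sum is zero.

The function $h_n$ is concave and $h_n(0)=0$. For some $\delta>0$ and all large $n$, it is at most $-\delta$ on the unit sphere. Hence $h_n(u)\le C-\delta|u|$, with $C$ free of $n$. In particular, the posterior is proper.

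By dominated convergence, the posterior of $u$ and each full conditional converge in total variation to those of the normal density proportional to $\exp(-\frac12\sum w_cu_c^2)$ on $V$. Induction and bounded convergence give the same for the law after $k$ updates from any fixed starting value $u$. So the scan is exact for the normal target.

For that target, updating $A$ from $u$ gives conditional mean $R_A^wu$. The mean after the whole scan must be zero, which is (3). ∎

Suppose now that the model is unsaturated. Choose a minimal set $S\subset D$ that is not a term, and distinct factors $a,b\in S$. Every proper subset of $S$ is a term, while no term contains $S$.

Let $z_d$ be the indicator that factor $d$ is at its first level. Let $\xi_d$ be $z_d$ standardized under the uniform distribution. If $d$ has $k_d$ levels, then
$$\xi_d^2=1+\gamma_d\xi_d,\qquad \gamma_d=(k_d-2)/\sqrt{k_d-1}\ \ge 0 .$$
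Write $\xi_A=\prod_{d\in A}\xi_d$.

**Lemma 2.** *No scan satisfies (3) in either of the following cases.*

*(a) The weight $w$ depends only on $(z_a,z_b)$, and its four values satisfy $w_{00}w_{11}\ne w_{01}w_{10}$.*

*(b) The weight $w$ is positive and proportional to $1-\epsilon\,\xi_S$, where $\epsilon>0$.*

*Proof.* (a) Standardize $z_a$ and $z_b$ under $w$ to obtain $\tilde z_a$ and $\tilde z_b$. Their correlation $r$ is nonzero. Put $T=S\setminus\{a,b\}$, $u_a=\xi_T\tilde z_a$ and $u_b=\xi_T\tilde z_b$. Both functions lie in $V$.

Under $w$, the factors other than $a$ and $b$ are uniform, mutually independent, and independent of $(c_a,c_b)$. If a term $B$ contains $T\cup\{a\}$, then $b\notin B$, and
$$R_B^w(xu_a+x'u_b)=x'(u_b-ru_a).$$
The case $B\supset T\cup\{b\}$ is symmetric. For every other term, $R^w_B$ fixes both $u_a$ and $u_b$. Starting from $u_a+u_b$, both coefficients therefore remain nonzero forever.

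(b) Let $E$ denote uniform expectation. For every term $B$ we have $E(\xi_S\mid c_B)=0$, so
$$E_w(v\mid c_B)=E\{v(1-\epsilon\xi_S)\mid c_B\}.$$
Let $A$ be a proper subset of $S$. If $A\subset B$, then $R^w_B\xi_A=0$. Otherwise,
$$R_B^w\xi_A=\xi_A+\epsilon\,E\Big\{\xi_{S\setminus A}\prod_{d\in A}(1+\gamma_d\xi_d)\,\Big|\,c_B\Big\}.$$
The conditional expectation retains just the monomials $\xi_{A'}$ with $A'\subset B$. Thus $R_B^w$ acts by a nonnegative matrix on the linearly independent functions $\{\xi_A:A\subsetneq S\}$.

Start from $\xi_{\{a\}}+\xi_{S\setminus\{a\}}$. A term $B$ contains at most one of these two index sets. A positive coefficient whose index set is not contained in $B$ stays positive. If the other index set is contained in $B$, its new coefficient is at least $\epsilon$ times that positive one. So both coefficients remain positive forever. ∎

**Theorem 1.** *Assume (1) and (2). If the model is unsaturated and some scan is always exact, then the first stage is normal with identity link or Poisson with log link.*

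*Proof.* Fix $x\in\mathbb R$. The score $\ell'(y,x)$ takes both signs as $y$ varies. Indeed, if it were never positive, strict concavity would give $f(y\mid x')<f(y\mid x)$ for all $y$ and all $x'>x$. This is impossible for two densities. The other sign is handled in the same way. Hence $M(x)$ contains a point $(0,J(x))$, with $J(x)>0$.

This point is unique. If there were two, we could apply Lemma 1 with $\eta^*\equiv x$ and $s\equiv0$, using one point where $z_a=z_b=1$ and the other elsewhere. That would contradict Lemma 2(a).

A planar convex set with nonempty interior, having points on both sides of the vertical axis, meets that axis in more than one point. So $M(x)$ lies in a line, which is not vertical:
$$-\ell''(y,x)=J(x)+\kappa(x)\,\ell'(y,x)\qquad\text{for all }y.$$

Next take $\eta^*\equiv x$ and $s=\delta\xi_S$. This choice is available for small $\delta$ of either sign, and $s$ is orthogonal to $V$. The corresponding weight is $w=J(x)+\kappa(x)\delta\xi_S$. If $\kappa(x)\ne0$, choosing $\kappa(x)\delta<0$ makes Lemma 1 contradict Lemma 2(b). Therefore
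$$-\ell''(y,x)=J(x)\qquad\text{for all } y \text{ and } x.$$
In particular, $J$ is continuous.

Finally, take $\eta^*=x+uz_a+vz_b$ and $s\equiv0$, for arbitrary real $u$ and $v$. Lemmas 1 and 2(a) give
$$J(x)J(x+u+v)=J(x+u)J(x+v).$$
Thus $J(x)=J_0e^{\lambda x}$ for constants $J_0>0$ and $\lambda$.

Integrating twice gives $\ell(y,x)=h(y)+t(y)x-K(x)$, where
$$K(x)=J_0x^2/2\ \ (\lambda=0),\qquad K(x)=J_0\lambda^{-2}e^{\lambda x}\ \ (\lambda\ne0).$$
The statistic $t(Y)$ is sufficient, with moment generating function $u\mapsto\exp\{K(x+u)-K(x)\}$. If $\lambda=0$, then $t(Y)/J_0\sim N(x,1/J_0)$. Otherwise, $t(Y)/\lambda$ is Poisson with mean $J_0\lambda^{-2}e^{\lambda x}$. ∎

**Remark 1.** A gamma first stage with log link has constant expected information. Its normal approximation therefore meets the exact sampling condition of Gelfand, Carlin and Trevisani in every model (1). Theorem 1 nevertheless excludes it in unsaturated models, because its observed information depends on the data.

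### 3.2 A dichotomy for the Poisson first stage

Let $\mu_c=ne^{\eta_c}$, and let $y_c$ be the total count in cell $c$. Write $\mu_A$ and $y_A$ for the marginal tables on $A$. Then $L\propto\prod_c\mu_c^{y_c}e^{-\mu_c}$. Propriety forces $y_A>0$ entrywise for every term $A$.

Updating $A$ has the explicit form
$$\mu_c\ \longmapsto\ \mu_c\,\frac{G(c_A)}{\mu_A(c_A)},\qquad G(c_A)\sim\text{Gamma}\{y_A(c_A),1\}. \tag{4}$$
The gamma variables are independent of each other and of the past.

**Lemma 3.** *Let $C_1,\dots,C_m$ be terms that include all generators and have the running intersection property. Put $q_j=\mu_{C_j}/\mu_{S_j}$. Every table with $\log\mu\in V$ satisfies*
$$\mu=\mu_{C_1}\,q_2\cdots q_m. \tag{5}$$
*Under $\pi$, these $m$ factors are independent. The entries of $\mu_{C_1}$ are independent unit-rate gammas with shapes $y_{C_1}$. The conditional distributions forming $q_j$ are independent Dirichlet vectors, with parameters given by the corresponding entries of $y_{C_j}$.*

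*Proof.* Let $W_j$ consist of the functions in $V_{C_j}$ that vanish when all factors of $C_j\setminus S_j$ are at their first level. Then $V_{C_j}=V_{S_j}\oplus W_j$. By the running intersection property,
$$V=V_{C_1}\oplus W_2\oplus\dots\oplus W_m,$$
and $V_{S_j}$ lies in the sum of the spaces preceding $W_j$.

For $\theta_j\in W_j$, normalize $e^{\theta_j}$ over $c_{C_j\setminus S_j}$ to obtain a conditional table $q_j$. Then $\log q_j=\theta_j-\psi_j(\theta_j)$, with $\psi_j(\theta_j)\in V_{S_j}$. For $\theta_1\in V_{C_1}$, the map
$$(\theta_1,\dots,\theta_m)\longmapsto\log\mu=\theta_1+\sum_{j\ge2}\{\theta_j-\psi_j(\theta_j)\}$$
is triangular with identity diagonal. It is therefore a bijection onto $V$ with constant Jacobian.

Summing out factors in reverse order shows that $e^{\theta_1}=\mu_{C_1}$ and $q_j=\mu_{C_j}/\mu_{S_j}$. The likelihood becomes
$$\prod \mu_{C_1}^{\,y_{C_1}}e^{-\mu_{C_1}}\ \prod_{j\ge2}\prod q_j^{\,y_{C_j}},$$
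where the unindexed products run over table entries. Flat measure on the $\theta_j$ now gives the stated laws. ∎

**Theorem 2.** *Consider (1) with a Poisson first stage and log link. Fix any data set with a proper posterior.*

*(a) If the model is decomposable, one sweep through its generators in a running intersection order is exact. Moreover, repeating any scan that includes all generators gives a uniformly ergodic chain for $\eta$.*

*(b) If the model is not decomposable, every scan has error one. In particular, no repeated scan is uniformly ergodic.*

*Proof.* (a) Let $H_j=C_1\cup\dots\cup C_j$. We show that $\mu_{H_j}$ has its posterior law after the $j$th update. For $j=1$ this follows from (4) and Lemma 3.

For $j>1$ we have $\mu_{H_j}=\mu_{H_{j-1}}q_j$. The update of $C_j$ changes this table to
$$\Big(\mu_{H_{j-1}}\frac{G_{S_j}}{\mu_{S_j}}\Big)\,\frac{G}{G_{S_j}},$$
where $G_{S_j}$ is the margin of the gamma table $G$.

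By Lemma 3, the posterior law of $\mu_{H_{j-1}}$ is the posterior for the marginal model generated by $C_1,\dots,C_{j-1}$. The first factor is an update of the term $S_j$ in that model, so it preserves this law. Gamma totals are independent of gamma proportions. Hence the second factor is independent of the first and has the required Dirichlet law. This completes the induction.

Now take any scan of length $k$ that includes all generators. With a positive probability free of the starting value, all its gamma variables lie in $[1,2]$. On this event every cell mean is at most $2$ after each update. Each update after the first then multiplies every cell mean by at least $1/(2|I|)$.

A generator's margin is at least $1$ just after its own update, and so is at least $(2|I|)^{-k}$ at the end of the scan. By (5), the final $\eta$ lies in a fixed compact set $\mathcal K\subset V$.

In a second pass, the $k$ increments of $\eta$ have a positive joint density, continuous in the increments and the starting value. Their sum ranges over all of $V$. So, uniformly over starting values in $\mathcal K$, the final law dominates a positive multiple of Lebesgue measure on the unit ball of $V$. Two passes therefore satisfy Doeblin's condition.

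(b) We first construct a nonzero $g\in V$, with $g\ge0$, such that
$$\text{for every term } A, \text{ each marginal cell } c_A \text{ extends to a cell where } g=0. \tag{6}$$
We use the standard characterization of decomposability (Beeri et al., 1983). A nondecomposable model has either a minimal non-term with at least three factors, or a chordless cycle of length at least four in the graph of its two-factor terms.

In the first case, label the minimal non-term $S=\{1,\dots,s\}$ and put
$$g=\{(1-z_1)(1-z_2)(1-z_3)+z_1z_2z_3\}\prod_{d=4}^s(1-z_d).$$
The coefficient of $z_1\cdots z_s$ cancels, so $g\in V$. Any term omits some $d\in S$. Two configurations differing only in $z_d$ cannot both have $g>0$, which proves (6).

In the second case, label the cycle $1,\dots,s$ and put
$$g=\sum_{d=1}^{s-1}1\{z_d\ne z_{d+1}\}-1\{z_s\ne z_1\}.$$
This function lies in $V$ and is nonnegative. It vanishes exactly when the string $z_1,\dots,z_s$ changes value at most once, so it is nonzero. A term meets the cycle in at most two factors, and these are adjacent if there are two. Any values on them extend to such a string, which proves (6).

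Start the sampler at $\mu=e^{-\tau g}$ and let $\tau\to\infty$. The starting table converges to $1\{g=0\}$, whose margin on every term is positive by (6). The map (4) is continuous at any nonnegative table with positive $A$-margin, and it preserves the support of that table.

Holding the gamma variables fixed, the final table therefore converges to one supported on $\{g=0\}$. For any cell with $g(c)>0$, the final $\eta_c$ tends to $-\infty$ almost surely. Its total variation distance from the posterior tends to one. ∎

**Remark 2.** The functions $g$ are familiar objects. The first extends Haberman's (1974) table having positive margins but no maximum likelihood estimate. The second is a cycle inequality (Barahona and Mahjoub, 1986). Both reflect Vorob'ev's (1962) theorem that only in decomposable models do all consistent margins extend to a joint distribution.

### 3.3 The classification

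**Corollary 1.** *Assume (1) and (2). An always exact scan exists if and only if at least one of the following holds:*

*(i) the model is saturated;*

*(ii) the first stage is normal with identity link;*

*(iii) the first stage is Poisson with log link and the model is decomposable.*

*In each case, one suitably ordered sweep through the generators suffices.*

*Proof.* Necessity follows from Theorems 1 and 2(b). In case (i), updating $D$ is an exact draw. Case (iii) is Theorem 2(a).

In case (ii), the final $\eta$ depends on the starting value only through the product in (3), with constant $w$. These projections commute, so their product over all generators annihilates $V$. The final law is thus free of the starting value. Since $\pi$ is stationary, that law is $\pi$. ∎

The proof of Theorem 1 uses arbitrarily large $n$. It does not exclude exactness for another first stage at some special data set. Theorem 2 and the example of Section 2, by contrast, hold at each individual data set.

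## 4 A Poisson Markov Chain Example

Theorem 2(a) leaves open which scans of a decomposable model are exact. We settle this, in the sense of being always exact, for the Poisson model with factors $0,1,\dots,m$ and generators $C_e=\{e-1,e\}$, $e=1,\dots,m$.

Represent the term $C_e$ by the position $e$, and the main effect $\{d\}$ by the position $d+\frac12$. An intercept update next to any other update has no effect on the resulting law, so we discard intercept updates. A scan is then a nonempty sequence of positions $(a_1,\dots,a_k)$.

An *escape* from the scan is a sequence $e_1,\dots,e_k$ in $\{1,\dots,m\}$ with $e_t\ne a_t$ for all $t$, such that each step satisfies one of
$$e_{t+1}=e_t,\qquad a_t<e_t<e_{t+1}<a_{t+1},\qquad a_t>e_t>e_{t+1}>a_{t+1}.$$
Informally, $e_t$ is the location of a surviving trace of the starting value. The trace can move only when the scan jumps over it.

**Theorem 3.** *In this model, a scan is always exact if and only if it has no escape.*

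*Proof.* We begin with sufficiency. For a term $A$ at position $a$, define the outward conditional tables
$$q_e=\mu_{C_e}/\mu_{\{e-1\}}\quad(e>a),\qquad q_e=\mu_{C_e}/\mu_{\{e\}}\quad(e<a).$$
Apply Lemma 3, starting from $A$ and moving outward. It shows that $\mu_A$ and these tables determine $\mu$ and are independent under $\pi$. Updating $A$ redraws $\mu_A$ from its posterior law and leaves the $q_e$ unchanged.

Let $U_t$ be the set of endpoints of escapes from $(a_1,\dots,a_t)$. We claim that, after $t$ updates,
$$\big(\mu_{A_t};\ q_e,\ e\notin U_t,\ e\ne a_t\big) \tag{7}$$
has the same joint law as under $\pi$. Here the $q_e$ are defined relative to $a_t$. For $t=1$, the list contains only $\mu_{A_1}$, so the claim holds.

For the induction, suppose by symmetry that $a_t\le a_{t+1}$. Take $e\notin U_{t+1}$ with $e\ne a_{t+1}$. Then $e\notin U_t$, since an escape may stay in place. There are three cases.

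- If $e<a_t$ or $e>a_{t+1}$, the table $q_e$ is the same relative to both positions.
- If $e=a_t$, the new $q_e$ is a function of $\mu_{A_t}$.
- If $a_t<e<a_{t+1}$, no integer $i$ with $a_t<i\le e$ belongs to $U_t$. The margin $\mu_{C_e}$, and hence the new $q_e$, is a function of $\mu_{A_t}$ and these $q_i$.

Thus all the required new tables are fixed functions of (7), so jointly they have their posterior law. The next update supplies an independent $\mu_{A_{t+1}}$ with its posterior law. This proves the claim. If $U_k$ is empty, (7) determines $\mu$, and the scan is exact.

We turn to necessity. For Poisson data, $(0,e^x)\in M(x)$. By Lemma 1, an always exact scan therefore satisfies (3) whenever $\log w\in V$.

Put $\zeta_d=2z_d-1$. Choose $w$ so that $\zeta_0,\dots,\zeta_m$ is a stationary symmetric Markov chain on $\{-1,1\}$ with lag-one correlation $r\in(0,1)$. Given these signs, let the factors be independent and uniform on their compatible levels. Then $\log w\in V$.

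For $v\in V$ set $\phi_d=E_w(v\zeta_d)$. As $v$ varies, $\phi$ ranges over $\mathbb R^{m+1}$. If $p$ is the element of $A$ nearest to $d$, then $E_w(\zeta_d\mid c_A)=r^{|d-p|}\zeta_p$. Hence $R_A^w$ changes $\phi_d$ to $\phi_d-r^{|d-p|}\phi_p$.

In particular, the update at position $a$ makes $\phi$ vanish on $A$ and preserves
$$x_e=\phi_e-r\phi_{e-1}\quad(e>a),\qquad x_e=r\phi_e-\phi_{e-1}\quad(e<a).$$
Set $x_a=0$ when $a$ is an integer. After the first update, the coordinates $x_e$ with $e\ne a_1$ can take arbitrary values.

Consider the next update, at position $a'$. For $a<e<a'$, the new coordinate is
$$x'_e=r\phi_e-\phi_{e-1}=rx_e+(r^2-1)\phi_{e-1}=rx_e+(r^2-1)\sum_{a<i<e}r^{\,e-i-1}x_i .$$
For $a'<e<a$, the same calculation gives
$$x'_e=rx_e+(r^2-1)\sum_{e<i<a}r^{\,i-e-1}x_i .$$
The coordinate at $a'$, if there is one, becomes zero. All remaining coordinates are unchanged.

The transition matrices thus have entries that are polynomials in $r$. By (3), their product vanishes on the coordinates $e\ne a_1$ for $0<r<1$, and therefore for every real $r$. At $r=2$ all entries are nonnegative, and every permitted step of an escape has a positive entry. An escape would make the product nonzero, so none exists. ∎

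For illustration, take $m=4$. The sweep $(1,3,2,4)$ is always exact, although neither it nor its reversal has the running intersection property. The sweep $(2,4,1,3)$ is not, since it has the escape $(3,3,2,2)$. One further update, at position $2$, makes it always exact.

For $m=6$, the sweep $(1,6,3,5,2,4)$ has the escape $(3,4,4,4,3,3)$, which can be repeated indefinitely. This sampler is uniformly ergodic at each data set by Theorem 2, yet no number of sweeps is always exact. For long chains this behavior is typical.

**Corollary 2.** *Among the $m!$ orders of the generators, the proportion for which some number of sweeps is always exact tends to zero as $m\to\infty$.*

*Proof.* Let $i=\lfloor m/2\rfloor$. Call a position low if it is below $i$, and high if it is above $i+1$. Read the order cyclically. Suppose a low-to-high step occurs after $i+1$ and before $i$, and a high-to-low step occurs after $i$ and before $i+1$. Moving between $i$ and $i+1$ at these two steps gives an escape from any number of sweeps.

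Now choose the order uniformly at random and fix $N$. As $m\to\infty$, the $2N$ entries following $i$ and the $2N$ following $i+1$ are asymptotically independent, each low or high with probability one half. Split each group into $N$ consecutive pairs. The probability that either required step is absent is at most $2(3/4)^N+o(1)$. Since $N$ is arbitrary, the result follows. ∎
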